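# A Short Completeness Proof for the $\mathcal{ALER}$ Refinement Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badea and Nienhuys-Cheng introduced two downward refinement operators, $\rho_0$ and $\rho$, for the description logic $\mathcal{ALER}$. Their main result is that these operators are complete and that their closures are complete and proper. We prove it for both operators by one structural induction, which shows that all literals can be added at the top level before any other rule is used. We assume that the language has an atom and, for $\rho$ (which never returns an inconsistent concept), that the target is consistent. As in the original derivations, simplification between steps is allowed but not compulsory. We show that completeness is false if every step must be normalized, but that it survives if only the outputs of the closures are normalized.

## 1 Introduction

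A top-down learning system searches for a hypothesis by repeatedly specializing a more general one. The available specializations are given by a *refinement operator*. The operator is *complete* if no more specific hypothesis is out of its reach, and *proper* if each of its steps makes strict progress.

Badea and Nienhuys-Cheng [1] brought this method from Inductive Logic Programming to the description logic $\mathcal{ALER}$. Their argument for completeness has two stages. The first is the completeness of an operator $\rho_0$ that may add a literal anywhere in a concept; this is asserted without proof. The second passes to a finer operator $\rho$, whose literal-adding rule works only at the top level, by indicating how the missing steps of $\rho_0$ can be simulated. We know of no published proof that fills in these stages.

The closest written proofs are those of Lehmann and Hitzler [4, 6], for different operators on $\mathcal{ALC}$ and $\mathcal{ALCQ}$. They single out a class of normal forms and show by induction that its members can be reached from $\top$. They then reach a concept $D \sqsubset C$ from $C$ in the form $C \sqcap D$. Their induction repeats a refinement chain inside a restriction. This is not directly possible for $\rho$, because a chain that adds literals is no longer legal there.

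This paper removes the obstacle by changing the order of the steps: *all literals are added first*. The remaining rules are legal at every depth, so the induction needs no simulation of one operator by the other, no normal form and no analysis of subsumption.

*Example 1.* Let $U$ be the conjunction of all primitive roles. To reach $\forall P.(A \sqcap \exists Q.B)$ from $\top$, we add three literals and then assemble them:

$$\begin{aligned}
\top &\rightsquigarrow^* \forall U.A \sqcap \forall U.\exists Q.\top \sqcap \forall U.\exists Q.\top\\
&\rightsquigarrow^* \forall P.(A \sqcap \exists Q.\top \sqcap \exists Q.\top)\\
&\rightsquigarrow \forall P.(A \sqcap \exists Q.\top \sqcap \exists Q.B)\;\rightsquigarrow\; \forall P.(A \sqcap \exists Q.B).
\end{aligned}$$

Two ingredients are borrowed. Aiming at $C \sqcap D$ is the device of [4, 6]. Moving a literal into a restriction by merging two restrictions is the idea behind the simulations of [1], where the closure is also defined. What we add is the ordering, stated as Lemma 3.

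The whole proof of the main result consists of Lemma 3 and Theorem 4. Sections 3.1 and 3.2 are supplements, on normalization and on the negative results of [1].

## 2 The refinement problem in $\mathcal{ALER}$

We fix finitely many primitive roles and a set of atoms containing at least one atom $A$. A *role* $R, S, \ldots$ is a non-empty conjunction of primitive roles, which we identify with the set of its conjuncts. The conjunction of all primitive roles is written $U$. *Concepts* are built from $\top$, $\bot$, atoms and negated atoms by means of $X \sqcap Y$, $\exists R.X$ and $\forall R.X$, with the usual semantics. In a restriction, $X$ is called the *filler*. The *depth* of a concept is the maximal nesting of its restrictions.

Concept conjunction is associative and commutative, and $\top$ is the empty conjunction. Repeated conjuncts may be kept. (If one also identifies $X \sqcap X$ with $X$, every chain constructed below remains a chain.)

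Subsumption $\sqsubseteq$, strict subsumption $\sqsubset$, equivalence $\equiv$ and consistency refer to a fixed knowledge base. It is arbitrary unless we say otherwise.

**Definition 1.** A *downward refinement operator* $\sigma$ maps each concept $C$ to a set $\sigma(C)$ of concepts subsumed by $C$. A *$\sigma$-chain* is a sequence $C_0, \ldots, C_m$ with $C_{i+1} \in \sigma(C_i)$ for all $i<m$. The operator is

- *complete* if, whenever $D \sqsubset C$, some chain leads from $C$ to a concept equivalent to $D$;
- *complete for consistent targets* if this holds whenever $D$ is also consistent;
- *proper* if $D \in \sigma(C)$ implies $D \sqsubset C$;
- *locally finite* if every $\sigma(C)$ is finite;
- *minimal* if the members of each $\sigma(C)$ are pairwise incomparable and are *covers* of $C$, that is, strictly below $C$ with no concept strictly in between.

The *closure* $\sigma^{cl}(C)$ consists of the concepts $E \sqsubset C$ that end a $\sigma$-chain from $C$ all of whose earlier members are equivalent to $C$.

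We now recall the operators of [1]. The *DL-literals* are the atoms, the negated atoms, the concepts $\exists P.\top$ with $P$ primitive, and the concepts $\forall U.L$ with $L$ a DL-literal. In the following rules, $L$ is a DL-literal and $P$ a primitive role.

| Rule | Replacement | In $\rho_0$ | In $\rho$ |
|---|---|---|---|
| $[Lit]$ | $X \rightsquigarrow X \sqcap L$ | anywhere | top level only |
| $[\exists\top]$ | $\exists R.\top \rightsquigarrow \exists R.L$ | anywhere (a case of $[Lit]$) | anywhere |
| $[\exists\exists]$ | $\exists R.X \sqcap \exists S.Y \rightsquigarrow \exists (R \sqcap S).(X \sqcap Y)$ | anywhere | anywhere |
| $[\forall R]$ | $\forall (R \sqcap P).X \rightsquigarrow \forall R.X$ | anywhere | anywhere |
| $[\exists R]$ | $\exists R.X \rightsquigarrow \exists (R \sqcap P).X$ | anywhere | absent |
| $[\forall\bot]$ | $\forall R.X \rightsquigarrow \forall R.\bot$ | absent | anywhere |

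"Anywhere" means among the conjuncts of the concept itself or of a filler at any depth. This unfolds the recursive rules $[\exists C]$ and $[\forall C]$ of [1], and $[\forall\bot]$ is our name for the special case in the latter.

The *simplifications* are the following equivalences, applied anywhere from left to right:

$$\begin{aligned}
[\forall\forall]\quad & \forall R.X \sqcap \forall R.Y = \forall R.(X \sqcap Y)\\
[\forall\forall R]\quad & \forall R.X \sqcap \forall S.Y = \forall R.(X \sqcap Y) \sqcap \forall S.Y &&\text{if } R \sqsubset S\\
[\exists\forall]\quad & \exists R.X \sqcap \forall S.Y = \exists R.(X \sqcap Y) \sqcap \forall S.Y &&\text{if } R \sqsubseteq S
\end{aligned}$$

$$\forall R.\top = \top, \qquad \exists R.\bot = \bot, \qquad X \sqcap \neg X = \bot, \qquad X \sqcap \bot = \bot, \qquad X \sqcap X = X.$$

Simplifying exhaustively gives the *normal form* of [1].

**Definition 2.** We put $E \in \rho_0(C)$ if $E$ results from $C$ by one rule of $\rho_0$ followed by zero or more simplifications. The set $\rho(C)$ is defined in the same way from the rules of $\rho$, with the further requirement that $E$ be consistent.

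Each rule replaces a subconcept by one that it subsumes, and $\sqcap$, $\exists R$ and $\forall R$ are monotone. Hence $\rho_0$ and $\rho$ are downward refinement operators.

The text of [1] says that the rules operate on normal forms, but its derivations postpone simplification. The simulation of a literal addition under $\forall R$ in its Section 3.1, for instance, applies $[\forall R]$ while $[\forall\forall R]$ is still pending. Definition 2 follows these derivations. Example 2 below shows that some such freedom is necessary.

## 3 Completeness of the $\mathcal{ALER}$ refinement operators

Write $X \Rightarrow Y$ if $Y$ is obtained from $X$ by zero or more applications of $[\exists\top]$, $[\exists\exists]$, $[\forall R]$ and $[\forall\forall]$. Both operators allow these four replacements anywhere, and

$$X \Rightarrow Y \quad\text{implies}\quad C \sqcap X \Rightarrow C \sqcap Y,\quad \exists R.X \Rightarrow \exists R.Y,\quad \forall R.X \Rightarrow \forall R.Y. \tag{1}$$

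None of the four applies to $\top$, so $\top \Rightarrow Y$ only for $Y = \top$.

**Lemma 3.** *For every concept $D$ there are a conjunction $M$ of DL-literals and a concept $D' \equiv D$ such that $M \Rightarrow D'$.*

*Proof.* We use induction on $D$. If $D$ is $\top$, an atom or a negated atom, take $M = D' = D$. If $D = \bot$, take $M = D' = A \sqcap \neg A$. If $D = D_1 \sqcap D_2$, then $M_1 \sqcap M_2 \Rightarrow D_1' \sqcap D_2'$ by the induction hypothesis and (1).

Otherwise $D$ is a restriction with some filler $X$, and by induction $L_1 \sqcap \cdots \sqcap L_k \Rightarrow X' \equiv X$ for some DL-literals $L_i$.

- Let $D = \exists R.X$ with $R = P_1 \sqcap \cdots \sqcap P_m$. Take for $M$ the conjunction of $\exists P_1.\top, \ldots, \exists P_m.\top$ and $k$ further copies of $\exists P_1.\top$. By $[\exists\top]$, then $[\exists\exists]$, then (1),
$$\begin{aligned} M &\Rightarrow \exists P_1.\top \sqcap \cdots \sqcap \exists P_m.\top \sqcap \exists P_1.L_1 \sqcap \cdots \sqcap \exists P_1.L_k\\ &\Rightarrow \exists R.(L_1 \sqcap \cdots \sqcap L_k) \;\Rightarrow\; \exists R.X'.\end{aligned}$$

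- Let $D = \forall R.X$. If $k = 0$, then $X' = \top$ and $D \equiv \top$, so take $M = D' = \top$. If $k > 0$, take $M = \forall U.L_1 \sqcap \cdots \sqcap \forall U.L_k$. By $[\forall R]$, then $[\forall\forall]$, then (1),
$$M \;\Rightarrow\; \forall R.L_1 \sqcap \cdots \sqcap \forall R.L_k \;\Rightarrow\; \forall R.(L_1 \sqcap \cdots \sqcap L_k) \;\Rightarrow\; \forall R.X'. \qquad\square$$

**Theorem 4.** *In the setting of Section 2, $\rho_0$ and $\rho_0^{cl}$ are complete, and $\rho$ and $\rho^{cl}$ are complete for consistent targets. Both closures are proper.*

*Proof.* Let $D \sqsubset C$, and take $M$ and $D'$ from Lemma 3. The conjunction $M$ is not empty, since $D \not\equiv \top$. Add its literals to $C$ one at a time at the top level, and then use (1):

$$C \;\overset{[Lit]}{\rightsquigarrow} \cdots \overset{[Lit]}{\rightsquigarrow}\; C \sqcap M \;\Rightarrow\; C \sqcap D' \;\equiv\; D. \tag{2}$$

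When each use of $[\forall\forall]$ is counted with the last rule applied before it, (2) is a $\rho_0$-chain. All its members subsume $D$. So if $D$ is consistent they are all consistent, and (2) is also a $\rho$-chain.

Now cut the chain after each step that strictly specializes, and discard the equivalent concepts that follow the last such step. Each piece is one step of the closure, so the closure also leads from $C$ to an equivalent of $D$. The closures are proper by definition. $\square$

The restriction to consistent targets is forced by the definition of $\rho$. The atom $A$ is used only to express $\bot$, and for $\rho$ it can be dispensed with: $[\forall R]$ and $[\forall\bot]$ turn $\exists P.\top \sqcap \forall U.\exists P.\top$ into $\exists P.\top \sqcap \forall P.\bot \equiv \bot$, so the same proof works with $[\forall\bot]$ added to $\Rightarrow$.

For $\rho_0$ the atom is needed. Without atoms, all concepts reachable from $\top$ are free of $\bot$. They therefore hold in the one-point interpretation where every role is a loop, whereas $\forall P.\bot$ does not.

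### 3.1 Restoring normal forms

If every step must be followed by normalization, neither operator is complete. Van der Laag and Nienhuys-Cheng [2] found a comparable failure for Shapiro's operator on reduced clauses.

*Example 2.* Take the empty knowledge base and exactly two primitive roles $P$ and $Q$, so that $U = P \sqcap Q$. Let

$$C = \forall U.\bot, \qquad D = \forall U.\bot \sqcap \forall P.A.$$

Both concepts are consistent and in normal form, and $D \sqsubset C$. A rule of either operator can change $C$ in three ways.

- It adds a literal $\forall U.L$ or acts on the filler $\bot$. The normal form of the result is $C$ again.
- It adds some other DL-literal. The result does not subsume $D$, because an element without successors belongs to $D$ whichever atoms it satisfies.
- It produces $\forall P.\bot$ or $\forall Q.\bot$. Neither subsumes $D$, because $D$ contains every element whose only successor lies in $A$ and is linked to it by just one primitive role.

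Matching the rules modulo idempotence can only leave an extra conjunct $C$ in these results, which does not affect the argument. Every member of a chain ending in an equivalent of $D$ must subsume $D$. A chain of normal forms with this property never leaves $C$, so $D$ is unreachable.

Nevertheless, a learner that uses the closures can keep all its hypotheses in normal form. Unsimplified concepts are needed only within a single step of the closure.

**Proposition 5.** *Let $N$ map each concept to an equivalent one, without increasing its depth or introducing atoms (normalization is such a map). Theorem 4 remains true for the closures if each of their outputs $E$ is replaced by $N(E)$.*

*Proof.* Properness is unaffected. Let $D \sqsubset C$, with $D$ consistent in the case of $\rho$, and fix $M$ and $D'$ as in Lemma 3. Let $\mathcal H$ be the set of concepts that are no deeper than $C \sqcap D'$ and use only its atoms. By induction on the depth, $\mathcal H$ is finite up to equivalence.

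Suppose that $X \in \mathcal H$ and $D \sqsubset X$. The chain (2), started at $X$, ends in $X \sqcap D' \in \mathcal H$. None of its steps lowers the depth or removes an atom, so the whole chain lies in $\mathcal H$. Its first member $E \not\equiv X$ is an output of the closure on $X$, and

$$N(E) \in \mathcal H, \qquad D \sqsubseteq N(E) \sqsubset X.$$

Starting from $X = C$, repeat this step for as long as $D \sqsubset X$. The descent is strict and stays in $\mathcal H$, so it stops, and it can stop only at an equivalent of $D$. $\square$

### 3.2 Minimality and local finiteness

The two negative results that accompany completeness in [1] follow from one observation. Here the knowledge base is empty and there is at least one primitive role $P$. Let $B_d = \forall P.\cdots\forall P.\bot$, with $d$ restrictions. Iterated value restrictions serve the same purpose in [1] and [5], and the next lemma is the standard unravelling argument of modal logic [3].

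**Lemma 6.** *If $X$ and $Y$ have depth at most $d$ and $X \sqcap B_{d+1} \sqsubseteq Y$, then $X \sqsubseteq Y$.*

*Proof.* Let $x_0$ belong to $X$ in some interpretation. Form a new interpretation on the sequences $(x_0, x_1, \ldots, x_j)$ of elements, with $j \le d$. A sequence belongs to an atom if its last entry does. A primitive role links $(x_0, \ldots, x_j)$ to $(x_0, \ldots, x_j, y)$ if it links $x_j$ to $y$, and there are no other links.

By induction on concepts, $(x_0, \ldots, x_j)$ and $x_j$ belong to the same concepts of depth at most $d - j$. The sequence $(x_0)$ is thus in $X$. It is also in $B_{d+1}$, as no path has length $d+1$. Hence $(x_0)$ is in $Y$, and so is $x_0$. $\square$

**Proposition 7.** *Let the knowledge base be empty, let there be a primitive role, and let $\sigma$ be a downward refinement operator that is complete for consistent targets. Then $\sigma$ is not minimal. If $\sigma$ is proper, or returns only normal forms, then it is not locally finite.*

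*Proof.* Take a chain from $\top$ to an equivalent of $B_1$, and let $d$ bound the depth of its members. Since $\top \not\sqsubseteq B_{d+1}$ and $B_1 \sqsubseteq B_{d+1}$, some step $X \rightsquigarrow Y$ has $X \not\sqsubseteq B_{d+1}$ and $Y \sqsubseteq B_{d+1}$. Then

$$Y \sqsubseteq X \sqcap B_{d+1} \sqsubset X.$$

The first subsumption is also strict, since otherwise Lemma 6 would give $X \sqsubseteq Y \sqsubseteq B_{d+1}$. So $Y$ is not a cover of $X$.

Next suppose that $\sigma(\top)$ is finite, and let $d$ bound the depth of its members. In a chain from $\top$ to an equivalent of $B_{d+1}$, the first member $Y \neq \top$ lies in $\sigma(\top)$ and subsumes $B_{d+1}$. Lemma 6 with $X = \top$ gives $Y \equiv \top$, so $\sigma$ is not proper. Moreover, every conjunct of $Y$ must be a value restriction whose filler is again equivalent to $\top$. Descending into the fillers, we find a subconcept $\forall R.\top$, so $Y$ is not in normal form. $\square$

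Some proviso of this kind is needed in the second claim. Lehmann and Hitzler [5] obtain complete and locally finite operators by padding concepts with redundant conjuncts.

## 4 Conclusions

Every $\mathcal{ALER}$ concept is, up to equivalence, a conjunction of DL-literals reassembled by four replacements that are legal at any depth. This one fact gives the completeness of $\rho_0$, that of $\rho$ for consistent targets, and the same for their proper closures. Normalization cannot be imposed on every step, but it can be imposed on every hypothesis that a closure returns.

We have not addressed the conjecture of [1] that all steps not introducing $\bot$ can be made minimal, nor the upward operator obtained by reversing the rules.
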